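# Primal-duality of the regularized Newton method and minimization of strongly convex functionals under affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton's method for a convex function with an $M$-Lipschitz Hessian, possibly with a convex composite term. The Hessians are exact, and the regularization parameters satisfy $\lambda_k\ge\frac M2\|y_{k+1}-y_k\|$. This includes the cubic Newton method with its classical constant. We prove that every such sequence obeys the basic estimates of the proximal point method, up to an absolute (very large) factor $C$. In particular, if the cubic Newton method starts at distance $R$ from a solution, its iterates stay within $CR$ of that solution and converge. The $N$-th iterate has function error at most $CMR^3/N^2$ and a subgradient of norm at most $CMR^2/N^2$. Earlier estimates for this method involve the diameter of a level set instead of $R$. It follows that, on a solvable dual problem with a Lipschitz Hessian, the unmodified method gives the same accuracy guarantee for the primal problem as for the dual. The bound on the iterates fails under arbitrarily small Hessian errors of the usual relative type.

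**Keywords:** primal-dual methods, Newton's method, cubic regularization, dual problem, proximal point method, last iterate, entropy-linear programming.

## 1. Introduction

In this paper we answer, for the regularized Newton method, a question raised in [1]. That work minimizes a strongly convex function under affine constraints by applying the fast gradient method to the dual problem. Two properties justify the approach. The iterates stay in a ball determined by the initial distance $R$ to the solution, and a primal solution can be recovered with the accuracy guaranteed for the dual. Remark 13 of [1] recalls A. S. Nemirovski's thesis that almost every reasonable method is primal-dual or can be made so, and names Newton's method as an unsettled case. For first-order methods the thesis is now well understood [2, 3].

For second-order methods, the known way to obtain estimates in terms of $R$ is to change the method. One adds estimating sequences, extragradient steps, averaging, or regularization of the problem [5, 8–11]. For the Newton iteration itself, with cubic [4, 5] or gradient [6, 7] regularization, the general convex estimates contain the diameter of the initial level set. This diameter can be infinite, and it is not controlled by $R$. To the best of our knowledge, no bound on these iterates in terms of $R$ was available.

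In Section 2 we show that no change of the method is needed. Suppose that the Hessian is exact and $M$-Lipschitz, and that the regularization is at least $M/2$ times the step length. Then three properties of the proximal point method [12] hold up to an absolute factor: monotonicity of the distance to a solution, the function value estimate, and monotonicity of the gradient norm (Theorem 1). Convergence of the iterates and last-iterate rates follow (Theorem 2).

The main step is to prove that the term $\langle\nabla^2f(y_k)s_k,s_k\rangle$, where $s_k$ is the step, accounts for a vanishing share of the progress on a long stretch of the trajectory. We obtain this by comparing each step with averages of the past and the future over many time scales. We also show that the usual one-step error estimate alone cannot give the result. In Section 3 we apply the theorems to the dual problem of [1].

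## 2. Primal-duality of the regularized Newton method

Consider the problem
$$F(y)=f(y)+\varphi(y)\to\min_{y\in\mathbb R^m}.\tag{1}$$
Here $f$ is convex, $\|\nabla^2f(y)-\nabla^2f(z)\|\le M\|y-z\|$ for some $M>0$, and $\varphi$ is proper, closed and convex. Norms without a subscript are Euclidean. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Given $y_0\in\operatorname{dom}\varphi$, put $H_k=\nabla^2f(y_k)$ and
$$\boxed{\,y_{k+1}=y_k+s_k,\qquad s_k=\arg\min_s\Big\{\langle\nabla f(y_k),s\rangle+\tfrac12\langle(H_k+\lambda_kI)s,s\rangle+\varphi(y_k+s)\Big\}.\,}\tag{2}$$
The parameters $\lambda_k>0$ are subject only to
$$\lambda_k\ge\tfrac M2\|s_k\|.\tag{3}$$
The optimality condition in (2) gives $\xi_{k+1}=-\nabla f(y_k)-(H_k+\lambda_kI)s_k\in\partial\varphi(y_{k+1})$. We write
$$F_k=F(y_k),\qquad F'_k=\nabla f(y_k)+\xi_k\in\partial F(y_k),\qquad h_k=\langle H_ks_k,s_k\rangle,\qquad T_N=\sum_{k<N}\lambda_k^{-1}.$$
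Wherever $F_0'$ occurs, it is any element of $\partial F(y_0)$, which is then assumed nonempty. For $\varphi=0$ we have $F'_k=\nabla f(y_k)$.

The two main examples are the *cubic rule* $\lambda_k=\frac M2\|s_k\|$, which is the method of [4], and the *gradient rule* $\lambda_k=(\frac M2\|F'_k\|)^{1/2}$ [6, 7]. The latter satisfies (3) by the second inequality in (6) below.

Multiplying $F$ and all $\lambda_k$ by $2/M$, we assume in the proofs that $M=2$, so that $\|s_k\|\le\lambda_k$. If $s_k=0$, then $y_k$ is a solution and the method stays there. We may therefore assume that all steps are nonzero.

**One-step relations.** The convex function
$$f_k(y)=f(y)+\varphi(y_{k+1})+\langle\xi_{k+1},y-y_{k+1}\rangle$$
satisfies $f_k\le F$, $f_k(y_{k+1})=F_{k+1}$ and $\nabla f_k(y_k)=-(H_k+\lambda_kI)s_k$. When one step is considered we drop the index from $y,s,H,\lambda,h$, and write $\|e\|_H^2=\langle He,e\rangle$. Taylor's formula gives
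$$\begin{gathered}\big|f_k(y+e)-f_k(y)-\langle\nabla f_k(y),e\rangle-\tfrac12\|e\|_H^2\big|\le\tfrac13\|e\|^3,\\ \|\nabla f_k(y+e)-\nabla f_k(y)-He\|\le\|e\|^2.\end{gathered}\tag{4}$$
Taking $e=s$, and using monotonicity of $\partial\varphi$ for the last inequality, we get
$$F_k-F_{k+1}\ge f_k(y_k)-F_{k+1}\ge\tfrac23\lambda_k\|s_k\|^2+\tfrac12h_k,\tag{5}$$
$$\|F'_{k+1}\|\le\lambda_k\|s_k\|+\|s_k\|^2,\qquad\lambda_k\|s_k\|\le\|F'_k\|.\tag{6}$$

Next we use the tangent plane at an arbitrary auxiliary point $y+e$. Its value at $y$ is
$$f_k(y)-\int_0^1t\langle\nabla^2f(y+te)e,e\rangle\,dt\ge f_k(y)-\tfrac12\|e\|_H^2-\tfrac23\|e\|^3,$$
and its slope is estimated by (4). Since it lies below $f_k$, for all $e,w$ we have
$$\langle He,w\rangle\le f_k(y+w)-f_k(y)-\langle\nabla f_k(y),w\rangle+\tfrac12\|e\|_H^2+\|e\|^2\|w\|+\tfrac23\|e\|^3.\tag{7}$$

Assign to step $k$ the *duration* $\alpha_k=(\|s_k\|/\lambda_k)^{1/2}\le1$ and the *velocity* $v_k=s_k/\alpha_k$. Put $t_k=\sum_{i<k}\alpha_i$. Under the cubic rule, $t_k=k$. With $J(v)=\|v\|v$,
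$$\nabla f_k(y_k)=-J(v_k)-H_ks_k,\qquad\lambda_k\|s_k\|=\|v_k\|^2,\qquad\lambda_k\|s_k\|^2=\alpha_k\|v_k\|^3.\tag{8}$$

Let $\rho(v,d)=(\|v\|+\|d\|)\|v-d\|^2$, and let $D$ be the Bregman divergence of $\frac13\|\cdot\|^3$:
$$\begin{aligned}D(v,d)&=\tfrac13\|v\|^3-\tfrac13\|d\|^3-\langle J(d),v-d\rangle\\&=\tfrac12\|d\|\|v-d\|^2+\tfrac16(2\|v\|+\|d\|)(\|v\|-\|d\|)^2.\end{aligned}$$
Then, with all functions evaluated at $(v,d)$,
$$\tfrac1{54}\rho\le D\le\rho,\qquad\langle J(v)-J(d),v-d\rangle\ge\tfrac12\rho,\qquad\|v-d\|^3\le\rho.\tag{9}$$
For the lower bound on $D$, use its first summand when $\|v\|\le2\|d\|$ and its second summand otherwise.

**Comparison of a step with a point ahead and a point behind.** Fix a step and a number $\theta\ge10^4$. Let vectors $d,d'$ and numbers $\beta,\beta'$ satisfy
$$f_k(y+\theta d)\le f_k(y)-\theta\beta,\qquad f_k(y-\theta d')\le f_k(y)+\theta\beta'.\tag{10}$$
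Put $a=(F_k-F_{k+1})/\alpha$ and
$$X=a-\beta-\langle J(d),v-d\rangle,\qquad Y=\beta'-\beta+\langle J(d),d-d'\rangle.$$
We also abbreviate
$$u=s-\alpha d=\alpha(v-d),\quad q=\|u\|_H^2/\alpha,\quad\omega=d-d',\quad\rho=\rho(v,d),\quad\sigma=\rho(d,d').$$

By (10) and convexity, the numbers $\psi^+=-\beta-\langle\nabla f_k(y),d\rangle$ and $\psi^-=\beta'+\langle\nabla f_k(y),d'\rangle$ are nonnegative. Let $\psi=\psi^++\psi^-$. In (7) take $w=\theta d$, replace $e$ by $\pm Ke$, and divide by $K\theta$. For $0<K\le\theta/2$ this gives
$$|\langle He,d\rangle|\le\psi^+/K+\tfrac14\|e\|_H^2+K\|e\|^2(\|d\|+\|e\|).\tag{11}$$
The same inequality holds with $d',\psi^-$ in place of $d,\psi^+$.

We first bound $\rho+q$ in terms of $\psi$. With $\kappa=\alpha/\theta$ we have
$$y+s=(1-\kappa)\Big(y+\frac u{1-\kappa}\Big)+\kappa(y+\theta d).$$
Convexity, (4) and (10) yield
$$-\alpha a\le f_k(y+s)-f_k(y)\le-\alpha\beta+\langle\nabla f_k(y),u\rangle+\tfrac23\|u\|_H^2+\tfrac5{12}\|u\|^3.$$
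Substitute $\nabla f_k(y)=-J(v)-Hu-\alpha Hd$, divide by $\alpha$, and use (9):
$$\tfrac1{12}\rho+\tfrac13q\le X+|\langle Hu,d\rangle|.$$
By (11) with $e=u$ and $K=1/48$, the last term is at most $48\psi+q/4+\rho/24$. Hence
$$\rho+q\le24X+1152\,\psi.\tag{12}$$

Now we bound $\psi$. By its definition,
$$\psi=Y+\langle J(v)-J(d),\omega\rangle+\langle Hu,\omega\rangle+\alpha\langle H\omega,d\rangle.$$
Let $Z=|\langle H\omega,d\rangle|+|\langle H\omega,d'\rangle|$, so that $\|\omega\|_H^2\le Z$. Adding the two versions of (11) with $e=\omega$ gives
$$Z\le2\psi/K+8K\sigma.$$
Fix $\epsilon=1/4612$. Since $\|J(v)-J(d)\|\le2\|d\|\|v-d\|+\|v-d\|^2$, Young's inequality gives
$$\langle J(v)-J(d),\omega\rangle\le\epsilon\rho+C\sigma,\qquad\langle Hu,\omega\rangle+\alpha\langle H\omega,d\rangle\le\epsilon q+\Big(1+\frac1{4\epsilon}\Big)Z.$$
The admissible choice $K=4+1/\epsilon$ leads to $\psi\le2Y+2\epsilon(\rho+q)+C\sigma$. Put $W=\rho+q+\psi$. By (12),
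$$W\le24X+1153\,\psi\le24X+2306\,Y+\tfrac12W+C\sigma.$$

Finally, let $0<\eta\le1$. We have $h/\alpha\le2q+2\|d\|_H^2$, and (11) with $e=d$, $K=\eta$ gives $\frac34\|d\|_H^2\le\psi/\eta+2\eta\|d\|^3$. Also $\langle Hs,d\rangle=\langle Hu,d\rangle+\alpha\|d\|_H^2\ge-q/4$. Therefore
$$\langle J(v),d\rangle=\beta+\psi^+-\langle Hs,d\rangle\le\beta+\psi+q,\qquad\langle J(v),v-d\rangle\le\eta\|v\|^3+\rho/\eta.$$
We have proved the following.

**Lemma 1.** *Let $\theta\ge10^4$ and let (10) hold. Then the number $W\ge\rho(v,d)$ satisfies*
$$W\le48X+4612\,Y+C\rho(d,d'),\tag{13}$$
*and, for every $0<\eta\le1$,*
$$h/\alpha\le3W/\eta+6\eta\|d\|^3,\qquad\|v\|^3\le\beta+W/\eta+\eta\|v\|^3.\tag{14}$$

**Averaging along the trajectory.** Consider consecutive steps $i\le k<l$, put $E=F_i-F_l$, and fix a real number $n\ge1$. Call step $k$ *inner* if $[t_k,t_{k+1}]\subset[t_i+n,t_l-n]$, and *outer* otherwise. The outer steps have total duration at most $4n$. By Hölder's inequality, (5) and (8), their total length is at most $3n^{2/3}E^{1/3}$.

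To estimate the inner steps, suppose that there is at least one and that $n\ge10^{16}$. Let $y(t)$ and $\bar F(t)$ be the piecewise linear functions with values $y_k$ and $F_k$ at $t_k$. Let $t_-$ be a minimum point and $t_+$ a maximum point of $\bar F(t)+Et/n$ on $[t_i,t_l]$. Then $t_-\le t_i+n$ and $t_+\ge t_l-n$, so $\mathcal I=[t_-,t_+]$ contains all inner steps.

Redefine $y(t)$ and $\bar F(t)$ outside $\mathcal I$ by their values at the nearest endpoint. Put $v(t)=y'(t)$ and $a(t)=-\bar F'(t)$. Integrals without limits are taken over $\mathbb R$. We have $\|v\|^3\le\frac32a$ and $\int a\le E$. By the choice of $t_\pm$, for all $r>0$,
$$\int_{t_-}^{t_-+r}a\le\frac{Er}n,\qquad\int_{t_+-r}^{t_+}a\le\frac{Er}n.\tag{15}$$

Introduce the forward and backward averages at scale $\theta$:
$$(P^\pm v)(t)=\frac1\theta\int_0^\infty v(t\pm r)\exp(-r/\theta)\,dr,\qquad d^\pm=P^\pm v,\qquad a^\pm=P^\pm a.$$
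Direct computation with the kernels gives
$$\theta\,\partial_td^+=d^+-v,\qquad\theta\,\partial_\theta d^+=P^+d^+-d^+,\qquad d^++d^-=2P^-d^+.\tag{16}$$
Moreover, $\int a^\pm=\int a$, and Jensen's inequality gives $\|d^\pm\|^3\le\frac32a^\pm$. From (15) we get $a^+(t_-)\le E/n$ and $a^-(t_+)\le E/n$. Hence
$$\int_{\mathbb R\setminus\mathcal I}(a^++a^-)=\theta a^+(t_-)+\theta a^-(t_+)\le2\theta E/n.\tag{17}$$

Integration by parts shows that $P^\pm y=y\pm\theta d^\pm$ and $P^\pm\bar F=\bar F\mp\theta a^\pm$. For $t\in\mathcal I\cap(t_k,t_{k+1})$, convexity and (5) thus give
$$f_k\big(P^\pm y(t)\big)\le\bar F(t)\mp\theta a^\pm(t)\le f_k(y_k)+a(t)\mp\theta a^\pm(t).$$
So Lemma 1 applies to step $k$ with
$$y_k+\theta d=P^+y(t),\quad y_k-\theta d'=P^-y(t),\quad\beta=a^+-a/\theta,\quad\beta'=a^-+a/\theta.$$
Denote the resulting number by $W_\theta(t)$.

The vectors $d,d'$ differ from $d^+,d^-$ by at most $\|v\|/\theta$. Replacing $(d,d',\beta,\beta')$ by $(d^+,d^-,a^+,a^-)$ therefore changes each of $X$, $Y$, $\rho(v,d)$, $\rho(d,d')$ by at most $C(a+a^++a^-)/\theta$. After this replacement the four expressions are defined on all of $\mathbb R$, and outside $\mathcal I$ their absolute values are at most $C(a^++a^-)$. By the first identity in (16),
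$$\int\langle J(d^+),v-d^+\rangle=0.$$
Consequently the integral of the modified $X$ vanishes, and
$$G(\theta):=\frac13\int\big(\|v\|^3-\|d^+\|^3\big)=\int D(v,d^+)\le\int\rho(v,d^+).$$
Note that $0\le G\le E/2$. Integrating (13) over $\mathcal I$, and using (17) and $W\ge\rho$, we obtain
$$G(\theta)+\int_{\mathcal I}W_\theta\le C\Big|\int\langle J(d^+),d^+-d^-\rangle\Big|+C\int\rho(d^+,d^-)+CE\Big(\frac\theta n+\frac1\theta\Big).\tag{18}$$

We claim that both integrals on the right are at most $C\theta G'(\theta)$. Put
$$V=\frac1\theta\int_0^\infty\exp(-r/\theta)\int\rho\big(d^+(t+r),d^+(t)\big)\,dt\,dr.$$
The integral $\int\|d^+\|^3$ is invariant under shifts, so
$$\int\langle J(d^+),d^+-P^\pm d^+\rangle=\frac1\theta\int_0^\infty\exp(-r/\theta)\int D\big(d^+(t\pm r),d^+(t)\big)\,dt\,dr.$$
By (9) and the symmetry of $\rho$, this lies between $V/54$ and $V$ for either sign. By (16), for the plus sign it equals $\theta G'(\theta)$. For the minus sign it equals half of the first integral on the right of (18).

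For the second integral, note that $P^-d^+$ is the midpoint of $d^+$ and $d^-$. Thus
$$\rho(d^+,d^-)\le8\rho(P^-d^+,d^+)\le432\,D(P^-d^+,d^+).$$
Since $D$ is convex in its first argument, $\int\rho(d^+,d^-)\le432V$. This proves the claim. Hence, for an absolute constant $C_0\ge2$,
$$G(\theta)+\int_{\mathcal I}W_\theta\le C_0\,\theta G'(\theta)+C_0En^{-1/4},\qquad n^{1/4}\le\theta\le n^{3/4}.\tag{19}$$

Let $w_0=\inf_\theta\int_{\mathcal I}W_\theta-C_0En^{-1/4}$, with the infimum over this range. If $w_0>0$, then (19) shows that $\theta^{-1/C_0}(G(\theta)+w_0)$ is nondecreasing. Comparing the endpoints of the range gives
$$w_0\,n^{1/(2C_0)}\le E/2+w_0.$$
Put $\gamma=1/(4C_0)$. Whatever the sign of $w_0$, there is a scale $\theta$ with $\int_{\mathcal I}W_\theta\le CEn^{-2\gamma}$.

Integrating (14) over $\mathcal I$ at this scale, with $\eta=n^{-\gamma}$, gives the two bounds on inner steps in the next lemma. For $n<10^{16}$ they follow directly from (5).

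**Lemma 2.** *There are absolute constants $C,\gamma>0$ such that, for any block of consecutive steps with total decrease $E$ and any $n\ge1$,*
$$\sum_{\rm outer}\|s_k\|\le3n^{2/3}E^{1/3},\qquad\sum_{\rm inner}h_k\le Cn^{-\gamma}E,\qquad\sum_{\rm inner}\lambda_k\|s_k\|^2\le(1+Cn^{-\gamma})E.$$

**The distance to a comparison point.** Fix $N$ and a point $z$ with $F(z)\le F_N$. For $k\le N$ put
$$\Delta_k=F_k-F(z),\qquad r_k=\|y_k-z\|,\qquad\Pi_k=r_k^2+\sum_{i<k}\Big(\frac{\Delta_{i+1}}{\lambda_i}+\frac{\|s_i\|^2}3\Big),$$
and let $R=r_0$. We derive three bounds for one step. In them, $w=z-y_k$.

First take $e=H(H+\lambda I)^{-1}s$ in (7). Then $H(s-e)=\lambda e$, and diagonalizing $H$ shows that
$$\|e\|\le\|s\|\le\lambda,\qquad4\lambda\|e\|^2\le h,\qquad\|e\|_H^2+2\lambda\|e\|^2\le h.$$
Thus (7) gives $f_k(y_k)-F(z)\le\lambda\langle s,w\rangle+\sqrt{\lambda h}\,r_k+h/2$. By (5),
$$\Delta_{k+1}+\tfrac23\lambda\|s\|^2\le\lambda\langle s,w\rangle+\sqrt{\lambda h}\,r_k.\tag{20}$$
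Use $2\langle s,w\rangle=r_k^2+\|s\|^2-r_{k+1}^2$ and $2\sqrt{h/\lambda}\,r_k\le\Delta_{k+1}/\lambda+hr_k^2/\Delta_{k+1}$. For $\Delta_{k+1}>0$ we get
$$\Pi_{k+1}\le(1+h_k/\Delta_{k+1})\,\Pi_k.\tag{21}$$

Second, convexity and (6) give $\Delta_{k+1}\le2\lambda\|s\|r_{k+1}$. Since $r_{k+1}\le r_k+\|s\|$, it follows that
$$\sqrt{\Pi_{k+1}}\le\sqrt{\Pi_k}+2\|s_k\|.\tag{22}$$

Third, the $\lambda$-strongly convex function $e\mapsto\langle\nabla f_k(y),e\rangle+\frac12\|e\|_H^2+\frac\lambda2\|e\|^2$ has its minimum at $s$. Comparing its values at $s$ and $w$ by means of (4) yields
$$r_{k+1}^2+\frac{2\Delta_{k+1}}\lambda+\frac{\|s\|^2}3\le r_k^2+\frac{2r_k^3}{3\lambda}.\tag{23}$$
In particular $\|s\|\le2r_k$. Otherwise $r_{k+1}>r_k$, and (23) would force $\|s\|^3\le2r_k^3$.

By induction, (23) gives $\Pi_k\le R^2$ as long as $\Delta_k>R^3$. By (22), $\sqrt{\Pi_k}\le5R$ at the first index with $\Delta_k\le R^3$. Divide the remaining steps $k<N$ into blocks according to
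$$2^{-j-1}R^3<\Delta_k\le2^{-j}R^3,\qquad j=0,1,\dots$$
Apply Lemma 2 to block $j$ with $n=2^{j/4}$. Here $E\le2^{-j}R^3$. The last step of a block is outer, so every inner step has $\Delta_{k+1}>2^{-j-1}R^3$. Hence
$$\sum_{\rm outer}\|s_k\|\le3\cdot2^{-j/6}R,\qquad\sum_{\rm inner}\frac{h_k}{\Delta_{k+1}}\le C2^{-\gamma j/4}.$$
Both bounds are summable in $j$. Using (22) on the outer steps and (21) on the inner steps, we conclude that
$$\Pi_N\le CR^2.\tag{24}$$

**The norm of the gradient.** We now show that $\Gamma:=\|F'_N\|\le C\|F'_0\|$. Assume $\Gamma>0$. By (6) and (8), $\|F'_{k+1}\|\le(1+\alpha_k^2)\|v_k\|^2$ and $\|v_k\|^2\le\|F'_k\|$. Hence
$$\Gamma\le\exp(t_N-t_k)\,\|v_k\|^2,\qquad k<N.$$
This settles the case $t_N<1$. Otherwise, let $l$ be the last index with $t_N-t_l\ge1$. Then $\|v_k\|^2\ge c\Gamma$ for $l\le k<N$. Take $z=y_N$ and put $\mu_k=r_k/\Delta_k$. By (5) and (8),
$$\Delta_l\ge c\Gamma^{3/2},\qquad\mu_l\le C/\Gamma.$$

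We propagate the second bound backwards. Multiplying (20) by $\|s_k\|/\Delta_k$ gives
$$\|s_k\|\le\mu_k\Big(\lambda_k\|s_k\|^2+\sqrt{\lambda_k\|s_k\|^2h_k}\Big)+\|s_k\|\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}.\tag{25}$$
For an absolute constant $\delta\in(0,1]$ chosen below, group the indices $k\le l$ according to
$$(1+\delta)^j\le\Delta_k/\Delta_l<(1+\delta)^{j+1},\qquad j=0,1,\dots$$
In a nonempty group, let $i'$ be the last index and let $i$ maximize $\mu_k$.

Apply Lemma 2 to the steps $i\le k<i'$ with $n=(1+\delta)^{j/2}$. Here $E=\Delta_i-\Delta_{i'}\le\delta\Delta_{i'}$. The last terms in (25) sum to at most $\max\|s_k\|\le(3E/2)^{1/3}$. Using (25) and the Cauchy–Schwarz inequality on the inner steps, we get
$$\mu_i(\Delta_{i'}+E)=r_i\le r_{i'}+\sum_{i\le k<i'}\|s_k\|\le r_{i'}+\mu_i(1+C_1n^{-\gamma/2})E+Cn^{2/3}E^{1/3},$$
where $C_1\ge1$ does not depend on $\delta$. Choose $\delta=1/(2C_1)$ and cancel $\mu_iE$. Then
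$$\mu_i\le(1+n^{-\gamma/2})\big(\mu_{i'}+Cn^{2/3}\Delta_{i'}^{-2/3}\big).$$
If $i'<l$, we also have $\mu_{i'}\le\mu_{i'+1}+\|s_{i'}\|/\Delta_{i'}\le\mu_{i'+1}+C\Delta_{i'}^{-2/3}$.

Thus passing backwards through group $j$ adds at most $C(1+\delta)^{-j/3}/\Gamma$ to the bound on $\mu_k$, and multiplies it by at most $1+(1+\delta)^{-\gamma j/4}$. The sum and the product over $j$ converge, so $\mu_0\le C/\Gamma$. Convexity gives $\Delta_0\le\|F'_0\|r_0$, and therefore $\Gamma\le C\|F'_0\|$.

Any iterate can be regarded as the starting point. Together with (24), this gives the main result of the paper.

**Theorem 1.** *Let $f$ be convex with an $M$-Lipschitz Hessian, let $\varphi$ be proper, closed and convex, and let $y_k$ satisfy (2) and (3). There is an absolute constant $C$ such that, for every $N\ge1$ and every $z$ with $F(z)\le F(y_N)$,*
$$\|y_N-z\|^2+\sum_{k=0}^{N-1}\frac{F(y_{k+1})-F(z)}{\lambda_k}\le C\|y_0-z\|^2.\tag{26}$$
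*Moreover, $\|F'_N\|\le C\|F'_k\|$ for all $k\le N$.*

We turn to convergence and rates. If $T_N\to\infty$, then (26) excludes any $z$ with $F(z)<\lim F_N$, so $F_N\to\inf F$. This applies to both rules, since for them $\lambda_k^2\le\|F'_k\|\le C\|F'_1\|$ when $k\ge1$.

Suppose now that a solution $y_*$ exists, and put $R=\|y_0-y_*\|$. By (26) the iterates are bounded. A cluster point $\bar y$ satisfies $F(\bar y)\le\lim F_N$. Applying (26) from the starting point $y_j$ gives $\|y_N-\bar y\|\le C\|y_j-\bar y\|$ for $N\ge j$. Hence the whole sequence converges to $\bar y$.

Summation by parts, (5) and (24) with $z=y_*$ give
$$\sum_{k<N}T_{k+1}\lambda_k\|s_k\|^2\le\frac32\sum_{k<N}T_k(\Delta_k-\Delta_{k+1})+\sum_{k<N}\|s_k\|^2\le3\Pi_N\le CR^2.\tag{27}$$
Here $\lambda_k\|s_k\|\ge\frac12\|F'_{k+1}\|\ge c\|F'_N\|$ and $\sum_{k<N}T_{k+1}/\lambda_k\ge T_N^2/2$. So $\|F'_N\|\le CR/T_N$.

It remains to estimate $T_N$. Call a step *full* if $\|s_k\|\ge\lambda_k/32$. By Hölder's inequality and (27), the number of full steps among the first $N$ is at most
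$$\Big(\sum_{\rm full}T_{k+1}\lambda_k^3\Big)^{1/4}\Big(\sum_{k<N}\lambda_k^{-1}T_{k+1}^{-1/3}\Big)^{3/4}\le C\sqrt{RT_N}.$$
Under the cubic rule every step is full. Under the gradient rule, (6) gives $\lambda_{k+1}\le\sqrt2\lambda_k$ always, and $\lambda_{k+1}\le\lambda_k/4$ after a step that is not full. So either at least $N/2$ steps are full, or $1/T_N\le\lambda_{N-1}\le4\cdot2^{-3N/4}\lambda_0$. Restoring the constant $M$, we arrive at the following result.

**Theorem 2.** *Under the assumptions of Theorem 1, $F(y_N)\to\inf F$ whenever $T_N\to\infty$, in particular under the cubic and gradient rules. If (1) has a solution $y_*$ and $R=\|y_0-y_*\|$, then the iterates converge (to a solution if $T_N\to\infty$), and for all $N\ge1$*
$$\|y_N-y_*\|\le CR,\qquad F(y_N)-F(y_*)\le\frac{CR^2}{T_N},\qquad\|F'_N\|\le\frac{CR}{T_N}.$$
*For the cubic rule this gives*
$$F(y_N)-F(y_*)\le\frac{CMR^3}{N^2},\qquad\|F'_N\|\le\frac{CMR^2}{N^2}.\tag{28}$$
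*For the gradient rule, $1/T_N\le C(MR/N^2+2^{-N/2}\lambda_0)$.*

**Remark 1.** Both orders in (28) are exact for this method. On the line, take the even function with $f''(y)=M\max\{R/(2N)-|y|,0\}$ and start at $y_0=R$. Each of the first $N$ steps has length $R/(2N)$, so $y_N=R/2$ and $f'(y_N)=MR^2/(8N^2)$. On any fixed solvable problem, however, both errors are $o(N^{-2})$. To see this, apply (28) from a late iterate with $y_*=\lim y_k$. Accelerated second-order methods [5, 9, 11] have better worst-case orders. What is new here is that the basic iteration needs no bound on level sets, and that the gradient estimate holds at the last iterate.

**Remark 2.** Several ingredients are adapted from analysis. Inequality (7) is a variant of Glaeser's bound on the derivative of a nonnegative function [13]. Looking for a scale at which a curve is nearly straight is the idea of quantitative differentiation [14]. The passage from (19) to a power of $n$ is Widman's hole-filling argument [15]. The price of this approach is a tiny exponent $\gamma$ and an enormous constant $C$, which we have not tried to optimize. Note also that $M$ in (3) must be a valid Lipschitz constant. Adaptive rules that accept smaller values are not covered.

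**Remark 3 (the role of the exact Lipschitz Hessian).** Theorem 1 cannot be deduced from the smallness of $\|F'_{k+1}+\lambda_ks_k\|$ relative to $\lambda_k\|s_k\|$, which is the usual description of a Newton step [8, 9]. We give two counterexamples, with $\varphi=0$.

Fix $\eta=\tan\vartheta\in(0,1/4]$ and let $e_1,\dots,e_m$ be the coordinate vectors. Put $u_m=e_m$ and, for $j<m$,
$$u_j=e_j\sin\vartheta+u_{j+1}\cos\vartheta,\qquad S_j=I-\eta(e_ju_{j+1}^T+u_{j+1}e_j^T).$$
Let $\Lambda=\operatorname{diag}(\nu,\nu^2,\dots,\nu^m)$. Start at $u_1$ and follow $\dot y=-S_j\Lambda y$ for time $K\nu^{-j}$, successively for $j=1,\dots,m-1$.

Let $\nu\to0$ and then $K\to\infty$. The $j$-th flow map tends to zero on the span of $e_1,\dots,e_{j-1}$, and to $I-(e_j-\eta u_{j+1})e_j^T$ on the span of $e_j,\dots,e_m$. The latter map sends $u_j$ to $u_{j+1}/\cos\vartheta$. So $m,K,\nu$ can be fixed so that the curve starts on the unit sphere, avoids the origin, and ends as far away as we wish.

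Take $f(y)=\frac\varepsilon2\langle\Lambda y,y\rangle$. During stage $j$, replace $H_k$ in (2) by
$$B_k=\lambda_k\big((1+2\eta)S_j^{-1}-I\big),\qquad0\prec B_k\preceq4\eta\lambda_kI.$$
The iteration becomes Euler's scheme for the curve, with time steps $\varepsilon/((1+2\eta)\lambda_k)$.

(a) Let $\lambda_k=\|s_k\|$. Then $\lambda_k$ is of order $\sqrt\varepsilon$. For small $\varepsilon$ the iterates follow the curve, and $\|B_k-\nabla^2f\|\le4\eta\|s_k\|$. Thus Hessian errors of the type allowed in [16], with an arbitrarily small coefficient, make $\sup_k\|y_k-y_*\|/R$ unbounded even over convex quadratics.

(b) Let $\lambda_k=\lambda$ be any prescribed positive constant. Choose $\eta\le1/(8\lambda)$ and then a small $\varepsilon$. For each of the finitely many iterates, which are distinct and nonzero, add to $f$ the function
$$\tfrac12\chi\big(\delta\ln\|y-y_k\|\big)\big\langle(B_k-\varepsilon\Lambda)(y-y_k),y-y_k\big\rangle.$$
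Here $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,-2]$ and vanishes on $[-1,\infty)$. The Hessian of this term is $\chi\cdot(B_k-\varepsilon\Lambda)+O(\delta)$. For small $\delta$ we obtain a convex $C^\infty$ function with a 1-Lipschitz gradient. It has the same minimizer, the same gradients at the iterates, and exact Hessians $B_k$ there. So no fixed multiple of the Lipschitz constant of the gradient can replace (3).

## 3. Application to the minimization of a strongly convex functional under affine constraints

Consider the feasible problem
$$g(x)\to\min_{b-Ax\in\mathcal K,\ x\in Q}.\tag{29}$$
Here $Q$ is a closed convex set in a finite-dimensional space and $\mathcal K$ is a closed convex cone. The function $g$ is finite, lower semicontinuous and 1-strongly convex in the $p$-norm on $Q$. The case $\mathcal K=\{0\}$ is the problem of [1], and $\mathcal K=\mathbb R^m_+$ gives inequality constraints. Let $x_*$ be the solution.

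The dual problem has the form (1), where $\varphi$ is the indicator of the dual cone $\mathcal K^*$ and
$$f(y)=\max_{x\in Q}\{\langle y,b-Ax\rangle-g(x)\}.\tag{30}$$
Let $x(y)$ be the maximizer, so that $\nabla f(y)=b-Ax(y)$. The sublevel sets of $g$ in $Q$ are compact, so there is no duality gap: $\inf F=-g(x_*)$.

Assume that $\nabla^2f$ is $M$-Lipschitz. Run (2), (3) from $y_0=0$ and put $x_N=x(y_N)$. The vector $\xi_N$ is normal to $\mathcal K^*$ at $y_N$, so $-\xi_N\in\mathcal K$ and $\langle\xi_N,y_N\rangle=0$. Since $b-Ax_N=F'_N-\xi_N$, we have
$$\operatorname{dist}(b-Ax_N,\mathcal K)\le\|F'_N\|,\qquad F(y_N)+g(x_N)=\langle y_N,F'_N\rangle.$$
Strong concavity of the inner problem in (30), together with $\langle y_N,b-Ax_*\rangle\ge0$, gives
$$\tfrac12\|x_N-x_*\|_p^2\le F(y_N)+g(x_*)=F(y_N)-\inf F.$$
In particular, $g(x_N)-g(x_*)\le\|y_N\|\|F'_N\|$. If a dual solution $y_*$ exists, then also
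$$-g(x_*)=f(y_*)\ge\langle y_*,F'_N-\xi_N\rangle-g(x_N)\ge-\|y_*\|\|F'_N\|-g(x_N).$$
For $\mathcal K=\{0\}$ these two bounds on $g(x_N)$ are those of [1], as is the stopping rule
$$\|y_N\|\|F'_N\|\le\varepsilon,\qquad\|F'_N\|\le\tilde\varepsilon.\tag{31}$$
To use them one must control both $\|y_N\|$ and $\|F'_N\|$, and Theorem 2 does this.

**Theorem 3.** *Let the function (30) for the feasible problem (29) have an $M$-Lipschitz Hessian, and let $y_k$ satisfy (2), (3) with $y_0=0$. If $T_N\to\infty$, then $x(y_N)\to x_*$, whether or not the dual problem has a solution.*

*If the dual problem has a solution of norm $R$, then for all $N\ge1$*
$$|g(x_N)-g(x_*)|+\|x_N-x_*\|_p^2\le\frac{CR^2}{T_N},\qquad\operatorname{dist}(b-Ax_N,\mathcal K)\le\frac{CR}{T_N}.$$
*In this case the cubic Newton method satisfies (31) at every iteration $N\ge1$ with*
$$N\ge C\max\Bigg\{\sqrt{\frac{MR^3}\varepsilon},\ \sqrt{\frac{MR^2}{\tilde\varepsilon}}\Bigg\}.$$

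**Remark 4.** Neither the method nor the stopping rule uses $R$. Recovery of the primal solution costs nothing, because $x(y_N)$ is already computed together with the gradient. No averages of primal points have to be stored, and no artificial bound on the multipliers is imposed.

**Remark 5 (entropy-linear programming).** Let $g(x)=\sum_ix_i\ln x_i$ on the unit simplex, let $A^{\langle i\rangle}$ be the columns of $A$, and put $L=\max_i\|A^{\langle i\rangle}\|^2$. Then
$$f(y)=\langle y,b\rangle+\ln\sum_i\exp\big(-\langle A^{\langle i\rangle},y\rangle\big).$$
A third derivative of $f$ along unit vectors is a mixed central moment of three random variables bounded by $\sqrt L$. So Theorem 3 applies with $M=2L^{3/2}$, with no assumption on the rank or conditioning of $A$. Its first assertion covers problems whose feasible points all lie on the boundary of the simplex, where no dual solution exists.

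**Remark 6.** Remark 13 of [1] also asks about the conjugate gradient method, which we do not treat. Our proof does not extend directly to Hölder continuous Hessians or to tensor methods of order three and higher. It relies on the error in (11) being quadratic in $e$, which allows that error to be absorbed by $\rho$. We do not know whether Theorem 1 holds in those settings.

## References

1. A. S. Anikin, A. V. Gasnikov, P. E. Dvurechensky, A. I. Tyurin, A. V. Chernov. Dual approaches to the minimization of strongly convex functionals with a simple structure under affine constraints. *Comput. Math. Math. Phys.* 57 (2017). Remark numbers refer to the arXiv version of 2016.
2. A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35 (2010).
3. B. Grimmer, A. L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875 (2026).
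4. Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108 (2006).
5. Yu. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.* 112 (2008).
6. K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM J. Optim.* 33 (2023).
7. N. Doikov, Yu. Nesterov. Gradient regularization of Newton method with Bregman distances. *Math. Program.* 204 (2024).
8. M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7 (1999).
9. R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23 (2013).
10. N. Doikov, Yu. Nesterov. Inexact tensor methods with dynamic accuracies. *Proc. ICML* (2020).
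11. P. Dvurechensky, P. Ostroukhov, A. Gasnikov, C. A. Uribe, A. Ivanova. Near-optimal tensor methods for minimizing the gradient norm of convex functions and accelerated primal-dual tensor methods. *Optim. Methods Softw.* 39 (2024).
12. O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* 29 (1991).
13. G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13 (1963).
14. J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95 (1985).
15. K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5 (1971).
16. C. Cartis, N. I. M. Gould, Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II. *Math. Program.* 130 (2011).
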